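# The Price of an Unmodelled Baseline in Inference on Heterogeneous Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment may act through a few covariates while the untreated outcome depends on very many. We ask what can be learned about a sparse heterogeneous quantile treatment effect curve when the baseline quantile function is unmodelled and known only up to an error $r$. For mean effects, randomization makes this error harmless. For quantile effects it does not, and we determine its cost up to constants. If the curve has $m$ derivatives and slope at most $\eta$ in the quantile level, the cost is $\min\{r\eta,(r^2\eta)^{m/(m+1)}\}$ for estimation and $r^m+(r^2\eta)^{m/(m+1)}$ for honest confidence bands. Convex programs built from integrated rank-scores attain both rates, without knowledge of $\eta$ and without a consistent density estimate. In a randomized experiment with a very sparse, nearly flat, three times differentiable curve, root-$n$ inference tolerates a linear baseline with about $n^{2/3}$ non-zero coefficients. This exponent is sharp.

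## 1 Introduction

### 1.1 Motivation

The effect of a treatment is often simpler than the outcome on which it acts. Cholesterol levels, for example, depend on a great many genetic variants, whereas the response to a drug may depend on a handful. For mean effects this can be exploited in full: a randomized experiment recovers a sparse conditional average effect without a correct model of the untreated outcome (Tian et al., 2014; Kennedy, 2023).

Giessing and Wang (2023) study the heterogeneous quantile treatment effect (HQTE) curve
$$\alpha(\tau;z):=Q_1(\tau;z)-Q_0(\tau;z),$$
where $Q_d(\tau;z)$ is the conditional $\tau$-quantile of the outcome in arm $d$ at covariate $z\in\mathbb R^p$. They require each $Q_d$ to be sparse and linear in $z$ and three times differentiable in $\tau$. They then debias the two arms separately with density-weighted rank-scores.

We ask what happens when this structure is imposed on the HQTE curve alone. *How accurately must the baseline $Q_0$ then be known?* Quantiles of a mixture are not mixtures of quantiles, so unexplained variation in the baseline need not cancel between the arms. It turns out that the cancellation is governed by the slope of the curve in $\tau$.

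### 1.2 Contribution and outline of the paper

- *Statistical methodology:* We estimate the curve directly, by giving both arms the same baseline error and taking finite differences of integrated rank-scores (Section 3).
- *Statistical theory:* We find the minimax estimation rate and the optimal radius of honest confidence bands, jointly in the sparsity, the slope of the curve, and the errors in the baseline and the propensity score. For $m=3$ and a known propensity score, the cost of the baseline for inference is $O(n^{-1/2})$ exactly when $r\lesssim n^{-1/3}$ for slopes of order one, and exactly when $r\lesssim n^{-1/6}$ for flat curves. The customary accuracy $o(n^{-1/4})$ is therefore neither necessary nor, by itself, sufficient. We also prove asymptotic normality (Section 4).
- *Technical results:* The upper bounds rest on a cancellation between the rank-scores of the two arms. The lower bounds rest on explicit mixtures, one of which has a non-zero HQTE curve and is indistinguishable from no effect (Supplementary Materials).

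### 1.3 Prior and related work

Belloni et al. (2019), Giessing and Wang (2023) and Sun and Xia (2025) develop inference for high-dimensional quantile effects. All three assume a sparse or approximately sparse baseline and estimate conditional densities. The last two need no propensity score, whereas our gains require it to be known or estimated. Three further comparisons locate our results.

First, the closest work is Kallus and Oprescu (2023), who regress an orthogonal pseudo-outcome on the covariates. Their bound contains the squared quantile error and its product with the error of a density estimate. Ours needs no such estimate, and for nearly flat curves and $m\ge3$ it is of smaller order than the squared quantile error. Mackey et al. (2018) obtain higher-order robustness for mean effects by a different mechanism.

Second, treating pilot estimates as black boxes of known accuracy is the framework of Balakrishnan et al. (2023). In it, Jin and Syrgkanis (2024) show that the product of baseline and propensity errors is optimal for average effects. That product reappears here; the terms involving $m$ and $\eta$ are new.

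Third, several tools are borrowed. Step 1 below is a penalized form of the estimating equation for the quantile comparator of Givens et al. (2024, 2025). Step 2 uses the variational formula for integrated quantiles of Rockafellar and Uryasev (2000), whose orthogonality Kallus and Oprescu exploit for superquantiles. Step 5 is residual balancing (Javanmard and Montanari, 2014; Athey et al., 2018). The lower bounds use the random partitions of Robins and Ritov (1997) and the covering argument of Low (1997).

## 2 Causal framework and identification

We observe $2n$ independent copies of $O=(Y,D,X)$, where $D\in\{0,1\}$, $Y=DY_1+(1-D)Y_0$, $X\in\mathbb R^p$ and $p\ge n\ge3$. Let $F_d(\cdot\mid x)$ and $Q_d(\cdot\,;x)$ be the conditional distribution and quantile functions of $Y_d$.

Fix an integer $m\ge2$, a constant $K\ge4$, and compact intervals $\mathcal T_0\subset\mathcal T_1\subset\mathcal T\subset(0,1)$, each in the interior of the next. The model is imposed on $\mathcal T$ and inference is made on $\mathcal T_0$.

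**Condition 1 (Unconfoundedness and overlap).** The pair $(Y_0,Y_1)$ and $D$ are conditionally independent given $X$, and $\pi(x):=\mathbb P\{D=1\mid X=x\}\in[1/K,1-1/K]$.

**Condition 2 (Sparse and smooth HQTE curve).** For $u\in\mathcal T$, $\alpha(u;x)=x^\top\delta(u)$ with $\|\delta(u)\|_0\le s$, where $s\ge1$. The map $\delta$ is $m$ times continuously differentiable, and $\|\delta^{(m)}(u)\|_2\le K$.

The *slope* of the curve under a law $P$ is
$$\eta_P:=\sup_{u\in\mathcal T}\|\delta'(u)\|_2 .$$
It vanishes when the treatment shifts each conditional distribution, even if the shift is large and depends on $x$.

Condition 1 identifies the curve. What we know about the nuisance functions is described by two fixed pilots, which may be fitted on independent data by any method.

**Condition 3 (Pilot accuracy).** We are given measurable functions $\hat q$ and $\hat\pi\in[1/K,1-1/K]$, and numbers $r>0$ and $r_\pi\in[0,1]$, such that for all $u\in\mathcal T$ and all $x$,
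$$|\hat q(u;x)-Q_0(u;x)|\le r,\qquad|\hat\pi(x)-\pi(x)|\le r_\pi .$$

In a randomized experiment $r_\pi=0$.

## 3 Methodology

### 3.1 The integrated rank-score procedure

Split the sample into folds $I_1,I_2$ of size $n$. Put $\rho_u(y)=y(u-\mathbf 1\{y\le0\})$ and
$$W_1=\frac D{\hat\pi(X)},\qquad W_0=\frac{1-D}{1-\hat\pi(X)},\qquad\varrho=\sqrt{\frac{s\log p}n},\qquad\varrho_*=\varrho+rr_\pi .$$
Let $A_1,\dots,A_5$ be tuning constants and $\lambda_k=A_k\sqrt{(\log p)/n}$. We work on the grid $\mathcal U=\mathcal T_1\cap n^{-1}\mathbb Z$. Estimates at other levels are taken from the nearest grid point, and the bandwidths $g,h,\hat h$ below are rounded up to multiples of $1/n$. If a step cannot be carried out, its output is arbitrary.

**Step 1.** For $u\in\mathcal U$ let $R_i=Y_i-\hat q(u;X_i)$. Fit a quantile regression in the treated arm, tilted by the rank-scores of the control arm:
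$$\tilde\delta(u)\in\arg\min_a\ \frac1n\sum_{i\in I_1}\Big[W_{1i}\rho_u(R_i-X_i^\top a)+W_{0i}\big(u-\mathbf 1\{R_i\le0\}\big)X_i^\top a\Big]+\lambda_1\|a\|_1. \tag{1}$$

**Step 2.** Let $\gamma_j=(-1)^{j-1}\binom mj/j$ for $1\le j\le m$ and $\gamma_0=-\sum_{j\ge1}\gamma_j$. Then $\sum_j\gamma_jf(j)=f'(0)$ for polynomials $f$ of degree at most $m$. For a grid level $\tau$ and a bandwidth $h$, put $u_j=\tau+jh$ and $q_{dj}=\hat q(u_j;X)+d\,X^\top\tilde\delta(u_j)$. Define the *integrated rank-scores*
$$S_d=\frac1h\sum_{j=0}^m\gamma_j\left[\int_{q_{d0}}^{q_{dj}}\big(u_j-\mathbf 1\{Y\le y\}\big)dy-\int_\tau^{u_j}\big(\hat q(u;X)-\hat q(\tau;X)\big)du\right] \tag{2}$$
and the pseudo-outcome $\Psi=X^\top\tilde\delta(\tau)+W_1S_1-W_0S_0$.

**Step 3.** Compute
$$\hat\delta_h(\tau)\in\arg\min_a\ \frac1n\sum_{i\in I_2}(\Psi_i-X_i^\top a)^2+\lambda_2\|a\|_1 .$$

**Step 4.** With $g=A_3(r\vee\varrho_*^{1/m})$, estimate the slope and select the bandwidth by
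$$\hat\eta=g^{m-1}+\max_{u,\,u+g\in\mathcal U}\frac{\|\tilde\delta(u+g)-\tilde\delta(u)\|_2}g,\qquad\hat h=g\vee(r^2\hat\eta)^{1/(m+1)} .$$
Put $\hat\delta=\hat\delta_{\hat h}$ and $\hat R=A_4\hat h^m$. The confidence band, simultaneous in $\tau\in\mathcal T_0$ and $z\in\mathbb R^p$, is $z^\top\hat\delta(\tau)\pm\hat R\|z\|_2$.

Write $\|f\|_{\mathcal T_0}=\sup_{\tau\in\mathcal T_0}\|f(\tau)\|_2$. The point estimate $\check\delta$ equals $\tilde\delta$ if $\|\tilde\delta-\hat\delta\|_{\mathcal T_0}\le2\hat R$, and $\hat\delta$ otherwise.

**Step 5.** For a single pair $(\tau,z)$ and a fixed $h$, let $\hat w$ minimize $\sum_{i\in I_2}w_i^2$ subject to
$$\Big\|z-\frac1n\sum_{i\in I_2}w_iX_i\Big\|_\infty\le\lambda_5,\qquad\|w\|_\infty\le A_5\sqrt{\log n}.$$
With $\hat\xi_i=\Psi_i-X_i^\top\hat\delta_h(\tau)$, set
$$\hat\alpha(\tau;z)=z^\top\hat\delta_h(\tau)+\frac1n\sum_{i\in I_2}\hat w_i\hat\xi_i,\qquad\hat V=\frac1n\sum_{i\in I_2}\hat w_i^2\hat\xi_i^2 .$$

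### 3.2 Heuristic explanation in terms of two biases

With $m=1$, the first term of (2) would be essentially a rank-score times a difference quotient of fitted quantiles, the correction used by Giessing and Wang. The integrated form makes its bias a finite difference of terms of size $f_d\Delta^2/2$, where $f_d$ is the conditional density and $\Delta$ the pilot error.

Step 1 gives both arms nearly the same $\Delta$. Their densities are linked by $1/f_1-1/f_0=\partial_\tau\alpha$, so only $r^2\eta_P/h$ survives in the contrast. The other bias comes from differencing. The baseline drops out of it exactly, which leaves $h^m$ however rough the baseline is. The two are balanced at $h^{m+1}=r^2\eta_P$, and we keep $h\ge r$ to bound the variance.

## 4 Theoretical analysis

### 4.1 Regularity conditions

**Condition 4 (Sub-Gaussian predictors).** For all $v$, $\|X^\top v\|_{\psi_2}\le K\|v\|_2$ and $\mathbb E[(X^\top v)^2]\ge\|v\|_2^2/K$.

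**Condition 5 (Bounded densities).** Each $F_d(\cdot\mid x)$ has a density that is at most $K$ everywhere and at least $1/K$ between $Q_d(\min\mathcal T;x)$ and $Q_d(\max\mathcal T;x)$.

The densities need not be continuous and $Y$ need not have moments. Let $\mathcal P$ be the set of laws satisfying Conditions 1–5, and let $\mathcal P(\eta)=\{P\in\mathcal P:\eta_P\le\eta\}$.

Constants $c,C$ depend only on $K$, $m$ and the three intervals. The same holds for $A_1,\dots,A_5$, which are chosen sufficiently large in this order. We assume throughout that $r\vee\varrho\le c_0$ for a sufficiently small constant $c_0$ of the same kind.

### 4.2 Optimal rates

Define
$$\Gamma_{\rm est}(\eta)=\varrho+rr_\pi+\min\big\{r\eta,\ (r^2\eta)^{m/(m+1)}\big\},$$
$$\Gamma_{\rm conf}(\eta)=\varrho+rr_\pi+r^m+(r^2\eta)^{m/(m+1)} .$$

**Theorem 1 (Adaptive estimation and honest bands).** *For all pilots and every $P\in\mathcal P$, with probability at least $1-1/n$,*
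$$\|\hat\delta-\delta\|_{\mathcal T_0}\le\hat R\le C\,\Gamma_{\rm conf}(\eta_P)\qquad\text{and}\qquad\|\check\delta-\delta\|_{\mathcal T_0}\le C\,\Gamma_{\rm est}(\eta_P).$$

Neither rate can be improved, even at one quantile level.

**Theorem 2 (Matching lower bounds).** *Let $\hat q(u;x)=u$, $\hat\pi\equiv1/2$, $s\le\sqrt p$, $r_\pi\le1/4$, $\eta\in[0,1]$ and $\tau_0\in\mathcal T_0$.*

*(i) Every estimator of $\delta(\tau_0)$ has Euclidean error at least $c\,\Gamma_{\rm est}(\eta)$ with probability at least $1/3$ under some $P\in\mathcal P(\eta)$.*

*(ii) Every confidence ball for $\delta(\tau_0)$ with coverage at least $0.9$ on $\mathcal P$ has radius at least $c\,\Gamma_{\rm conf}(\eta)$ with probability at least $1/5$ under some $P\in\mathcal P(\eta)$.*

*With the term $\varrho$ deleted, both statements hold for the scalar $\alpha(\tau_0;z)$ whenever $z_1=1$.*

For $m=3$ and $r_\pi=0$, the cost of the baseline beyond $\varrho$ is as follows.

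| Slope | Estimation | Honest inference |
|---|---|---|
| $\eta=0$ | $0$ | $r^3$ |
| $0<\eta\le r^2$ | $r\eta$ | $r^3$ |
| $r^2\le\eta\le1$ | $(r^2\eta)^{3/4}$ | $(r^2\eta)^{3/4}$ |

**Remark 1 (On the limits of randomization).** Take $r$ and $\eta$ to be positive constants. Then no uniformly consistent estimator exists, even in a randomized experiment whose HQTE does not depend on $x$.

**Remark 2 (On Condition 3).** The procedure evaluates the pilots only at $X_1,\dots,X_{2n}$. If the bounds of Condition 3 hold there, clipping the pilots to the permitted ranges leaves the output unchanged. The upper bounds thus need Condition 3 only at the sample points, with high probability.

### 4.3 Asymptotic normality

Put
$$\beta(h,\eta)=h^m+\frac{r^2\eta+r\varrho+\varrho^2}h+r_\pi(r+\varrho).$$

**Theorem 3 (Asymptotic normality).** *Consider a sequence of laws in $\mathcal P$ whose control-arm densities are $K$-Lipschitz. Let $\tau\in\mathcal T_0$, $\|z\|_2\le K$ and $\|z\|_\infty\ge1/K$. If $h$ is deterministic and $\sqrt n\,\beta(h,\eta_P)\to0$, then $\hat V=O_p(1)$ and*
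$$\sqrt{n/\hat V}\,\big(\hat\alpha(\tau;z)-\alpha(\tau;z)\big)\leadsto N(0,1).$$

No sparsity is required of the solution to the dual balancing program. For $r_\pi=0$, a suitable $h$ exists whenever $r^2\eta_P+r\varrho+\varrho^2=o(n^{-(m+1)/(2m)})$.

**Example 1 (Linear baseline in a randomized experiment).** Let $Q_0(u;x)=x^\top\theta_0(u)$ with $\|\theta_0(u)\|_0\le s_0$. Suppose an independent sample yields estimates of $\theta_0(u)$ with uniform Euclidean error $C\sqrt{s_0(\log p)/n}$, the rate of $\ell_1$-penalized quantile regression (Belloni and Chernozhukov, 2011). Use them on a grid of mesh $1/n$. By Condition 4, a union bound and Remark 2, we may take
$$r=C\sqrt{s_0\log p\,\log n/n}.$$
If $\eta_P\le r^{m-1}$, the band has radius at most $C(\varrho+r^m)$. Now let $m=3$, let $s\log p$ be at most polylogarithmic in $n$, and let $\eta_P\le n^{-1/3}$. Then Theorem 3 applies for $s_0$ up to $n^{2/3}$, apart from logarithmic factors.

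This exponent cannot be raised by exploiting linearity.

**Theorem 4 (Lower bound for linear baselines).** *Let $1\le s_0\le p^{1/3}$ and $\tau_0\in\mathcal T_0$, and let $K$ and $n$ be sufficiently large. Let $X=(1,Z)$ with $Z\sim N(0,I_{p-1})$, and let $\pi\equiv1/2$. Consider the models $Y_d=Z^\top\theta+\varepsilon_d$ with $\|\theta\|_0\le s_0$ that satisfy Conditions 2 and 5, where the errors are independent of $(X,D)$ and their densities have $m-1$ derivatives bounded by $K$.*

*Suppose an interval covers the HQTE at $\tau_0$ with probability at least $0.9$ in all these models. When $\theta=0$ and both errors are standard normal, with probability at least $0.7$ its length is at least*
$$c\left(\frac{1\wedge\{s_0(\log p)/n\}}{\log n}\right)^{m/2}.$$

### 4.4 Cancellation between the arms

Three lemmas underlie the upper bounds. Throughout, $P\in\mathcal P$. Define
$$H_d(u,t)=F_d\big(Q_d(u;x)+t\mid x\big)-u,\qquad\eta_*=\sup\{\|\delta'(v)\|_2:\operatorname{dist}(v,\mathcal T_1)\le Kr\}\le\eta_P .$$
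Thus $-H_d(u,t)$ is the mean rank-score in arm $d$ when the fitted quantile is off by $t$.

**Lemma 1 (Rank-score cancellation).** *For $u\in\mathcal T_1$ and $|t|\le r$,*
$$|H_1(u,t)-H_0(u,t)|\le\Omega_u(x):=K\int_{u-Kr}^{u+Kr}|x^\top\delta'(v)|\,dv,\qquad\|\Omega_u(X)\|_{L_2}\le Cr\eta_* .$$

**Lemma 2 (Consistency of Step 1).** *With probability at least $1-n^{-2}$,*
$$\max_{u\in\mathcal U}\|\tilde\delta(u)-\delta(u)\|_2\le C(\varrho_*+r\eta_*).$$

**Lemma 3 (Bias and consistency of Steps 2 and 3).** *Condition on a first fold for which the bound of Lemma 2 holds. Let $r\vee\varrho\le h\le h_0$, where $h_0$ is a small constant, and write $\beta=\beta(h,\eta_*)$. For grid points $\tau$ within $1/n$ of $\mathcal T_0$, the bias $b(X)=\mathbb E[\Psi\mid X]-X^\top\delta(\tau)$ satisfies $\|b(X)\|_{L_2}\le C\beta$. With probability at least $1-2n^{-2}$, for all such $\tau$,*
$$\|\hat\delta_h(\tau)-\delta(\tau)\|_2\le C(\varrho+\beta),\qquad\lambda_2\|\hat\delta_h(\tau)-\delta(\tau)\|_1\le C(\varrho+\beta)^2 .$$

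## 5 Discussion

An unmodelled baseline is costly when the treatment effect varies strongly across quantile levels and much cheaper when it does not. The data reveal which case obtains, down to the resolution $r^m$.

Three points remain open. First, Theorems 1 and 2 match for the whole vector $\delta(\tau)$, but for a single $z$ we do not know whether the terms $r\varrho$ and $\varrho^2$ in Theorem 3 are needed. Second, the lower bound for steep curves uses baselines less smooth in $\tau$ than the effect, and a smooth baseline may lower that cost. Third, the constant $A_4$ is not explicit, and we make no efficiency claim for $\hat V$.

# Supplementary Materials

## A Notation

We write $P_n$ for the empirical measure of the fold in use and often suppress $x$. Put $\omega_d(x)=\mathbb E[W_d\mid X=x]$, so that $1/K\le\omega_d\le K$ and $|\omega_d-1|\le Kr_\pi$.

By Condition 5, $F_d$ is $K$-Lipschitz on $\mathbb R$ and $Q_d$ is $K$-Lipschitz on $\mathcal T$. In particular $|H_d(u,t)|\le K|t|$. Since both $Q_d$ are increasing, $|x^\top\delta'(u)|\le K$. Condition 4 then gives $\eta_P\le K^{3/2}$.

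## B Auxiliary results

The first lemma is a version of the convexity argument of van de Geer (2008).

**Lemma 4 (Localization).** *Let $L:\mathbb R^p\to\mathbb R$ be convex, $\|\theta\|_0\le s$, $\kappa,\lambda>0$ and $\beta\ge0$. Put $t=4(\beta+2\lambda\sqrt s)/\kappa$, $M=\kappa t^2/\lambda$ and $\mathcal K=\{v:\|v\|_2\le t,\ \|v\|_1\le M\}$. Suppose that*
$$L(\theta+v)-L(\theta)\ge\kappa\|v\|_2^2-\beta\|v\|_2-\lambda M/2\qquad\text{for all }v\in\mathcal K .$$
*Then $L+\lambda\|\cdot\|_1$ has a minimizer, and all its minimizers lie in $\theta+\mathcal K$.*

**Proof.** We have $\|\theta+v\|_1-\|\theta\|_1\ge\|v\|_1-2\sqrt s\|v\|_2$. On $\mathcal K$, the increment of the penalized objective is therefore at least $\kappa\|v\|_2^2+\lambda\|v\|_1-\frac34\kappa t^2$. On the boundary of $\mathcal K$ one of the first two terms equals $\kappa t^2$, so the increment is positive there. Convexity gives the claim. ∎

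**Lemma 5 (Curvature and fluctuations).**

*(i) If $\|v\|_2\le1$, then $\mathbb E[(|X^\top v|\wedge1)^2]\ge c\|v\|_2^2$.*

*(ii) Let $\varphi(t;O)$ be $K$-Lipschitz in $t$ with $\varphi(0;O)=0$, and fix $M>0$. With probability at least $1-p^{-3}$,*
$$\sup_{\|v\|_1\le M}\big|(P_n-P)\varphi(X^\top v;O)\big|\le CM\sqrt{(\log p)/n}.$$

**Proof.** For (i), note that $|X^\top v|\wedge1\ge\|v\|_2(|X^\top e|\wedge1)$ with $e=v/\|v\|_2$. Condition 4 and the Paley–Zygmund inequality give $\mathbb P\{|X^\top e|\ge c\}\ge c$.

For (ii), call the supremum $T$ and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $a>0$,
$$\mathbb Ee^{aT}\le\mathbb E\exp\Big(4aKM\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_\infty\Big)\le2p\,e^{Ca^2M^2/n}.$$
Apply Markov's inequality with $a=\sqrt{n\log p}/M$. ∎

**Lemma 6 (Hidden signs).** *Let $X=(1,Z)$ with $Z\sim N(0,I_{p-1})$. Split the range of $Z_1$ into $N=20n^2$ cells of equal probability. Let $G^+,G^-$ be laws of $(D,Y)$. For $\boldsymbol\sigma\in\{\pm\}^N$, let $P_{\boldsymbol\sigma}$ have conditional law $G^{\sigma_k}$ on cell $k$. Let $\bar P$ have conditional law $(G^++G^-)/2$ everywhere. Then the average of the $P_{\boldsymbol\sigma}^{\otimes2n}$ is within $0.1$ of $\bar P^{\otimes2n}$ in total variation.*

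**Proof.** The covariates have the same law in both experiments. Given that they fall in distinct cells, the two conditional laws coincide. The complementary event has probability at most $\binom{2n}2/N\le0.1$. ∎

## C Proofs of the results in the main text

### C.1 Proofs of Section 4.4

**Proof of Lemma 1.** Let $w=F_0(Q_0(u)+t)$. Then $|w-u|\le Kr$, so $w$ is interior to $\mathcal T$ and $Q_0(w)=Q_0(u)+t$. By Condition 2,
$$Q_1(w)=Q_1(u)+t+x^\top\big(\delta(w)-\delta(u)\big).$$
Since $w=F_1(Q_1(w))$,
$$|H_1(u,t)-H_0(u,t)|=\big|F_1(Q_1(u)+t)-F_1(Q_1(w))\big|\le K\big|x^\top(\delta(w)-\delta(u))\big|\le\Omega_u(x).$$
Minkowski's inequality and Condition 4 give the $L_2$ bound. ∎

**Proof of Lemma 2.** Fix $u\in\mathcal U$ and put $\Delta=\hat q(u)-Q_0(u)$, so that $\hat q(u)+x^\top\delta(u)=Q_1(u)+\Delta$. Let $\varphi(t;O)$ be the change in the summand of (1) when $X^\top a$ moves from $X^\top\delta(u)$ to $X^\top\delta(u)+t$. It is convex and $K$-Lipschitz in $t$. By Condition 1,
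$$\mathbb E[\varphi(t;O)\mid X]=\omega_1\int_0^t\big(H_1(u,\Delta+y)-H_1(u,\Delta)\big)dy+t\,b_1(X),$$
where
$$b_1=\omega_1\big(H_1(u,\Delta)-H_0(u,\Delta)\big)+(\omega_1-\omega_0)H_0(u,\Delta).$$
By Lemma 1, $\|b_1\|_{L_2}\le Cr(\eta_*+r_\pi)$.

As $\mathcal T_1$ is interior to $\mathcal T$ and $r$ is small, the density of $Y_1$ is at least $1/K$ within a constant distance of $Q_1(u)+\Delta$. The integral term is thus at least $c(|t|\wedge1)^2$. By Lemma 5(i), for $\|v\|_2\le1$,
$$\mathbb E\varphi(X^\top v;O)\ge c\|v\|_2^2-Cr(\eta_*+r_\pi)\|v\|_2 .$$
Apply Lemma 4 with $\lambda=\lambda_1$ and these two coefficients as $\kappa$ and $\beta$. Its radius $t$ is at most $C(\varrho_*+r\eta_*)\le1$. For $A_1$ large, Lemma 5(ii) verifies its hypothesis with probability at least $1-p^{-3}$. A union bound over at most $n$ grid points completes the proof. ∎

**Proof of Lemma 3.** For $h_0$ small, all $u_j$ lie in $\mathcal U$. Put $\Delta_j=\hat q(u_j)-Q_0(u_j)$, $e_j=\tilde\delta(u_j)-\delta(u_j)$ and $\bar e=\max_j\|e_j\|_2$. Then
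$$q_{dj}=Q_d(u_j)+\Delta_j+d\,x^\top e_j,\qquad\bar e\le C(\varrho_*+r\eta_*)\le C(r+\varrho)\le Ch. \tag{3}$$

**An exact identity.** Define
$$J_d(u,q)=uq-\int_0^qF_d(y)\,dy,\qquad B_d(u,t)=\int_0^tH_d(u,y)\,dy .$$
We use three facts:

- $J_d(u,Q_d(u)+t)=J_d(u,Q_d(u))-B_d(u,t)$.
- The Lipschitz function $u\mapsto J_d(u,Q_d(u))$ has derivative $Q_d(u)$ almost everywhere on $\mathcal T$.
- $\sum_j\gamma_jJ_d(u_j,q)=hq$, because $J_d$ is affine in $u$.

Given $X$ and $D=d$, the first integral in (2) has mean $J_d(u_j,q_{dj})-J_d(u_j,q_{d0})$. Since $\sum_j\gamma_j=0$, the mean $\mu_d=\mathbb E[S_d\mid X=x,D=d]$ is
$$\mu_d=\frac1h\sum_j\gamma_j\left[\int_\tau^{u_j}(Q_d-\hat q)(u)\,du-B_d\big(u_j,\Delta_j+d\,x^\top e_j\big)\right]-d\,x^\top\tilde\delta(\tau).$$
Hence $|\mu_0|\le C(r+r^2/h)\le Cr$. Moreover, $\mu_1-\mu_0=-x^\top e_0+\mathbf I-\mathbf{II}-\mathbf{III}$, where
$$\begin{aligned}
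\mathbf I&=x^\top\Big(\frac1h\sum_j\gamma_j\int_\tau^{u_j}\delta(u)\,du-\delta(\tau)\Big),\\
\mathbf{II}&=\frac1h\sum_j\gamma_j\big(B_1(u_j,\Delta_j)-B_0(u_j,\Delta_j)\big),\\
\mathbf{III}&=\frac1h\sum_j\gamma_j\big(B_1(u_j,\Delta_j+x^\top e_j)-B_1(u_j,\Delta_j)\big).
\end{aligned}$$

**Bound on I.** The difference formula is exact for polynomials of degree $m$, and the primitive of $\delta$ has $(m+1)$st derivative bounded by $K$. Taylor's theorem gives $\|\mathbf I\|_{L_2}\le Ch^m$.

**Bound on II.** By Lemma 1, the $j$th difference is at most $r\Omega_{u_j}$ in absolute value. Thus $\|\mathbf{II}\|_{L_2}\le Cr^2\eta_*/h$.

**Bound on III.** The $j$th difference is at most $K|x^\top e_j|(r+|x^\top e_j|)$ in absolute value. By Condition 4 and (3),
$$\|\mathbf{III}\|_{L_2}\le\frac{C(r+\varrho)\bar e}h\le C\Big(\frac{r^2\eta_*+r\varrho+\varrho^2}h+rr_\pi\Big).$$

**The bias.** We have
$$b=x^\top e_0+\omega_1\mu_1-\omega_0\mu_0=\omega_1(\mathbf I-\mathbf{II}-\mathbf{III})+(1-\omega_1)x^\top e_0+(\omega_1-\omega_0)\mu_0 .$$
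The last two terms have $L_2$ norm at most $Cr_\pi(r+\varrho)$. Therefore $\|b\|_{L_2}\le C\beta$.

**Conclusion.** By (3), $|q_{dj}-q_{d0}|\le Kmh+2r+|X^\top e_j|+|X^\top e_0|$. Inserting this in (2) gives
$$|\Psi-X^\top\delta(\tau)|\le C\Big(1+\max_j|X^\top e_j|/h\Big). \tag{4}$$
The right side has $\psi_2$-norm at most $C$. Hence the coordinates of $U=(\Psi-X^\top\delta(\tau))X$ are sub-exponential. Since $\log p\le n$, Bernstein's inequality gives $\|(P_n-P)U\|_\infty\le C\sqrt{(\log p)/n}$ with probability at least $1-p^{-3}$.

The increment of the squared loss from $\delta(\tau)$ to $\delta(\tau)+v$ is at least
$$P_n(|X^\top v|\wedge1)^2-2\,\mathbb E[b(X)X^\top v]-2\|(P_n-P)U\|_\infty\|v\|_1 .$$
Apply both parts of Lemma 5 to the first term, and bound the second by $C\beta\|v\|_2$. For $A_2$ large, the hypothesis of Lemma 4 then holds with probability at least $1-2p^{-3}$, with radius $t\le C(\varrho+\beta)\le1$. A union bound over $\tau$ completes the proof. ∎

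### C.2 Proofs of Section 4.2

**Proof of Theorem 1.** Work on the event of Lemma 2.

**The data determine the slope.** Let $D_g=\max_{u,u+g\in\mathcal U}\|\delta(u+g)-\delta(u)\|_2/g$. We claim that
$$D_g\le\eta_*\le C(D_g+g^{m-1}). \tag{5}$$
The first inequality is clear. For the second, take $A_3\ge K$ and let $v$ be within $Kr\le g$ of $\mathcal T_1$. There are points $u,u+g,\dots,u+(m-1)g$ of $\mathcal U$ within $(m+1)g$ of $v$.

For a polynomial of degree at most $m-1$, Newton's interpolation formula expresses the derivative at $v$ as a linear combination of the $m-1$ successive difference quotients at these points. The coefficients are bounded in terms of $m$. Apply this to the Taylor polynomial of $\delta$ at $v$, which differs from $\delta$ by at most $Cg^m$ at these points. This proves (5).

Since $\varrho_*\le g^m$ and $r/g\le1/A_3$, Lemma 2 gives
$$|\hat\eta-g^{m-1}-D_g|\le C(g^{m-1}+\eta_*/A_3).$$
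Neither this constant nor the one in (5) depends on $A_3$. Taking $A_3$ large and using $\hat\eta\ge g^{m-1}$, we obtain
$$\eta_*\le C\hat\eta,\qquad\hat\eta\le C(\eta_*+g^{m-1}). \tag{6}$$

**Coverage.** The bandwidth $\hat h$ depends only on the first fold. By (6) it lies in $[r\vee\varrho,h_0]$ when $c_0$ is small. Also $r^2\eta_*\le C\hat h^{m+1}$ and $\varrho_*\le\hat h^m$, so $\varrho+\beta(\hat h,\eta_*)\le C\hat h^m$. Rounding $\tau$ to the grid costs at most $\eta_P/n\le C\varrho$. By Lemma 3, $\|\hat\delta-\delta\|_{\mathcal T_0}\le\hat R$ for $A_4$ large. The total failure probability is at most $3n^{-2}\le1/n$.

**Radius.** By (6) and $r^2g^{m-1}\le g^{m+1}$,
$$\hat h^m\le C\big(g^m+(r^2\eta_P)^{m/(m+1)}\big)\le C\,\Gamma_{\rm conf}(\eta_P).$$

**The point estimate.** Let $E=\|\tilde\delta-\delta\|_{\mathcal T_0}\le C(\varrho_*+r\eta_P)$. If $\check\delta=\tilde\delta$ is selected, then $E\le3\hat R$. Otherwise $E>\hat R$. In both cases the error of $\check\delta$ is at most $3\min\{E,\hat R\}$. Use $E$ when $\eta_P\le r^{m-1}$ and $\hat R$ otherwise. ∎

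**Proof of Theorem 2.** We use the design of Lemma 6. Choose an interval $J=[a_-,a_+]\subset(0,1)$ with $\mathcal T$ in its interior. Let the density $f^*$ equal one on $J$ and continue on each side as a half-Gaussian curve of height one, with masses $a_-$ and $1-a_+$. Its distribution and quantile functions $F^*,Q^*$ are the identity on $J$, and $(\log f^*)'$ is Lipschitz. Let $\chi$ be smooth, supported in $J$, and equal to one near $\mathcal T$.

**Ansatz.** In Constructions 1–3 we specify $G^\sigma$, $\sigma=\pm1$, by a propensity score and two outcome distributions $F_d^\sigma$. All $P_{\boldsymbol\sigma}$ will share one HQTE curve $\alpha(u)$, free of $x$, and $\bar P$ will have another such curve $\bar\alpha(u)$. Only the first coordinate of $\delta$ is then non-zero.

If all these laws lie in $\mathcal P(\eta)$, Lemma 6 shows that any estimator errs by at least $|\alpha(\tau_0)-\bar\alpha(\tau_0)|/2$, with probability at least $0.45$, under one of them.

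**Construction 1: the term $rr_\pi$.** Take propensity $1/2+\sigma r_\pi$ and $F_0^\sigma=F_1^\sigma=F^*-\sigma r\chi$. Then $Q_d^\sigma(u)=u+\sigma r$ on $\mathcal T$, and $\alpha\equiv0$.

Under $\bar P$ the propensity is $1/2$, and the arms have distributions $\bar F_1=F^*-2rr_\pi\chi$ and $\bar F_0=F^*+2rr_\pi\chi$. Hence $\bar\alpha\equiv4rr_\pi$. All densities are $1+O(r)$ on $J$, so all these laws lie in $\mathcal P(0)$.

**Construction 2: an invisible oscillation.** Take propensity $1/2$. Put $a=c_1r\min\{\eta,r^{m-1}\}$ with $c_1$ small, and define
$$\Phi(t)=t+a\cos\frac{\pi(t-\tau_0+a)}{2r},$$
$$F_0^\sigma=F^*-\sigma r\chi,\qquad F_1^\sigma(y)=F^*(y)+\chi(y)\big(\Phi(y-\sigma r)-y\big).$$
On $J$ the densities are $1+O(r+c_1)$. Since $\Phi(y-r)+\Phi(y+r)=2y$, both arms average to $F^*$. Thus $\bar P$ has no treatment effect at all.

On $\mathcal T$ we have $Q_0^\sigma(u)=\sigma r+u$ and $Q_1^\sigma(u)=\sigma r+\Phi^{-1}(u)$. So $\alpha(u)=\Phi^{-1}(u)-u$ for both signs, and $\alpha(\tau_0)=-a$.

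To bound its derivatives, write the inverse of $t\mapsto t+\kappa\cos(\pi t/2)$ as $t+\Xi(\kappa,t)$. For small $|\kappa|$, the function $\Xi$ is smooth, periodic in $t$, and zero at $\kappa=0$. As $\alpha(u)=r\,\Xi\big(a/r,(u-\tau_0+a)/r\big)$, we get $|\alpha^{(k)}|\le Car^{-k}$ for $k\le m$. Hence $|\alpha'|\le\eta$ and $|\alpha^{(m)}|\le K$ for $c_1$ small. All laws lie in $\mathcal P(\eta)$, and the separation is $c_1r\eta$ when $\eta\le r^{m-1}$.

**Construction 3: a hidden spread.** Let $\eta\ge r^{m-1}$ and $h=(r^2\eta)^{1/(m+1)}\ge r$. For $c_0$ small, $[\tau_0-h,\tau_0+h]\subset\mathcal T$. Fix a smooth $\psi$ supported in $[-1,1]$ with $|\psi|\le1$ and $\psi(0)\psi'(0)\ne0$. Take propensity $1/2$, put $\ell_d=1+d\eta/2$, and define
$$Q_d^\sigma(u)=\ell_dQ^*(u)+\sigma c_2r\,\psi(t),\qquad t=(u-\tau_0)/h .$$
For $c_2$ small, these functions have derivatives in $[1/2,2]$ on $J$. Their difference on $\mathcal T$ is $\alpha(u)=\eta u/2$. So every $P_{\boldsymbol\sigma}$ lies in $\mathcal P(\eta)$. The law $\bar P$ inherits the density bounds. It also satisfies Condition 3, because its control quantiles lie between $Q_0^+$ and $Q_0^-$.

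It remains to compute $\bar\alpha$. Let $T(\kappa,\cdot)$ be the inverse of $t\mapsto t+\kappa\psi(t)$. Then
$$T(\kappa,y)=y-\kappa\psi(y)+\kappa^2\psi(y)\psi'(y)+O(\kappa^3).$$
By the implicit function theorem, for small $|\kappa|$ the inverse of $\{T(\kappa,\cdot)+T(-\kappa,\cdot)\}/2$ has the form $t+\kappa\zeta(\kappa,t)$. Here $\zeta$ is smooth, vanishes for $|t|\ge1$, and satisfies $\partial_\kappa\zeta(0,t)=-\psi(t)\psi'(t)$.

With $\kappa_d=c_2r/(\ell_dh)\le c_2$, we can write $Q_d^\sigma(u)=\ell_d[\tau_0+h\{t+\sigma\kappa_d\psi(t)\}]$ on $J$. The averaged law therefore has quantile function $\ell_du+c_2r\,\zeta(\kappa_d,t)$ there. Consequently,
$$\bar\alpha(u)-\alpha(u)=-c_2r\int_{\kappa_1}^{\kappa_0}\partial_\kappa\zeta(\kappa,t)\,d\kappa,\qquad c_2r(\kappa_0-\kappa_1)=\frac{c_2^2h^m}{2+\eta}.$$
For $c_2$ small this gives $|\bar\alpha(\tau_0)-\alpha(\tau_0)|\ge c\,c_2^2h^m$. It also gives $|(\bar\alpha-\alpha)^{(k)}|\le Cc_2^2h^{m-k}$ for $k\le m$. Since $h^{m-1}=r^2\eta/h^2\le\eta$, we obtain $|\bar\alpha'|\le\eta$ and $|\bar\alpha^{(m)}|\le K$. Thus $\bar P\in\mathcal P(\eta)$, and the separation is of order $h^m=(r^2\eta)^{m/(m+1)}$.

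**Construction 4: the term $\varrho$.** Take propensity $1/2$ and $Y_d=d\,Z^\top\theta+\varepsilon$, with $\varepsilon\sim f^*$ and $\|\theta\|_0\le s$. These laws lie in $\mathcal P(0)$. Since $(\log f^*)'$ is Lipschitz, the Kullback–Leibler divergence between the samples for $\theta$ and $\tilde\theta$ is at most $Cn\|\theta-\tilde\theta\|_2^2$.

As $s\le\sqrt p$, there are at least $p^{cs}$ binary vectors with $s$ ones at pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Scale them by a small multiple of $\sqrt{(\log p)/n}$. Fano's inequality gives an error of at least $c\varrho$ with probability at least $1/3$.

**Conclusion.** The four constructions prove (i).

For (ii), apply (i) to the center of the ball. Its radius is then at least $c\,\Gamma_{\rm est}(\eta)$ with probability at least $1/3-0.1>1/5$ under some law in $\mathcal P(\eta)$.

Next use Construction 2 with $\eta=1$, so that $a=c_1r^m$. Under $\bar P\in\mathcal P(0)$, the ball contains $0$ with probability at least $0.9$. By Lemma 6, it contains $(-a,0,\dots,0)$ with probability at least $0.8$. Its radius is therefore at least $a/2$ with probability at least $0.7$. As $\Gamma_{\rm conf}(\eta)\le\Gamma_{\rm est}(\eta)+2r^m$, this proves (ii).

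Constructions 1–3 change only the first coordinate of $\delta$, which proves the last assertion. ∎

### C.3 Proofs of Section 4.3

**Proof of Theorem 3.** Rounding $\tau$ costs $O(1/n)$, so assume $\tau\in\mathcal U$. Write $\beta=\beta(h,\eta_P)$. The hypothesis implies
$$h\to0,\qquad\varrho^2=o(n^{-1/2}),\qquad(r+\varrho)/h=o\big(1/\sqrt{\log p}\big).$$
Hence Lemma 3 applies. By (3) and Condition 4, $\max_{i,j}|X_i^\top e_j|/h=o_p(1)$, with $i$ ranging over $I_2$. By (4), the variables $\xi_i=\Psi_i-\mathbb E[\Psi_i\mid X_i]$ are then bounded by $C$, on an event of probability tending to one that depends only on the first fold and the covariates.

**The weights.** Let $\Sigma=\mathbb E[XX^\top]$. By Bernstein's inequality and the sub-Gaussian tail bound, $w_i=X_i^\top\Sigma^{-1}z$ is feasible with probability tending to one for $A_5$ large. Thus $P_n\hat w^2\le C$. Likewise $\max_kP_nX_k^2\le C$, where $X_k$ is the $k$th coordinate. The constraint at a coordinate with $|z_k|\ge1/K$ and the Cauchy–Schwarz inequality give $P_n\hat w^2\ge c$.

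**The remainder.** With $v=\hat\delta_h(\tau)-\delta(\tau)$,
$$\hat\alpha(\tau;z)-\alpha(\tau;z)=P_n[\hat w\xi]+P_n[\hat w\,b(X)]+(z-P_n[\hat wX])^\top v .$$
By Lemma 3, the second term is $O_p(\beta)$ and the third is $O_p((\varrho+\beta)^2)$. Both are $o_p(n^{-1/2})$.

**The leading term.** As a function of $Y$, the score $S_0$ is constant below $\min_jq_{0j}$ and constant above $\max_jq_{0j}$. Given $X$ and $D=0$, each region has probability at least $c$. The two values differ by
$$\frac1h\sum_j\gamma_jq_{0j}=Q_0'(\tau)+O(h+r/h)\ge\frac1{2K},$$
because $Q_0'$ is Lipschitz and at least $1/K$. Hence $\operatorname{Var}(\xi_i\mid X_i)\ge c$.

Condition on the first fold and all covariates. The variables $\hat w_i\xi_i$ are independent, centered, and bounded by $C\sqrt{\log n}$. Their average variance $V$ lies in $[c,C]$. Lindeberg's theorem gives $\sqrt{n/V}\,P_n[\hat w\xi]\leadsto N(0,1)$, and Chebyshev's inequality gives $P_n[\hat w^2\xi^2]-V=o_p(1)$. Finally,
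$$\big(P_n[\hat w^2(\hat\xi-\xi)^2]\big)^{1/2}\le C\sqrt{\log n}\,\big((P_nb^2)^{1/2}+\|v\|_1\big)=o_p(1),$$
since $\|v\|_1=o_p(1/\sqrt{\log p})$ by Lemma 3. So $\hat V-V=o_p(1)$. ∎

**Proof of Theorem 4.** We combine a sparse Gaussian mixture, as in Cai and Guo (2017), with a high-frequency perturbation, as in deconvolution (Fan, 1991). Let $P_0$ be the null model and $\phi$ the standard normal density.

**The alternatives.** Put $\varsigma^2=c_3(1\wedge\{s_0(\log p)/n\})$ with $c_3\le1/4$ small. Let $\theta$ have a uniformly random support of size $s_0$, with non-zero entries $\varsigma/\sqrt{s_0}$.

Let $f_0$ be the $N(0,1-\varsigma^2)$ density and $t_0$ its $\tau_0$-quantile. With $\nu_0=2\sqrt{\log n}/\varsigma$, choose $\nu\in[\nu_0,3\nu_0]$ such that $|\cos\nu t_0|\ge1/2$. This is possible: either $\nu_0|t_0|\le\pi/3$, or $[\nu_0|t_0|,3\nu_0|t_0|]$ contains a multiple of $\pi$. Give $\varepsilon_0$ the density $f_0$, and $\varepsilon_1$ the density
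$$f_1(t)=f_0(t)\big(1+\nu^{1-m}\sin\nu t\big).$$
Both densities have $m-1$ bounded derivatives and are bounded below on compact sets. Their quantile functions thus have $m$ bounded derivatives on $\mathcal T$, and the models are admissible for $K$ large.

Two integrations by parts give
$$\int_{-\infty}^{t_0}(f_1-f_0)=-\nu^{-m}f_0(t_0)\cos\nu t_0+O(\nu^{-m-1}).$$
Since $f_1$ is bounded, the HQTE at $\tau_0$ is at least $c\nu^{-m}$ in absolute value. It is the same for all $\theta$.

**Indistinguishability.** The likelihood ratio of one observation with respect to $P_0$ is $L_\theta=l(Y,D,Z^\top\theta/\varsigma)$, where $l(y,d,w)=f_d(y-\varsigma w)/\phi(y)$. Expanding $l$ in Hermite polynomials of $w$ gives
$$\mathbb E_0[L_\theta L_{\tilde\theta}]=\sum_{k\ge0}a_k(N/s_0)^k,\qquad a_k\ge0,$$
where $N$ is the overlap of the two supports.

The coefficient $a_0$ is the second moment of the marginal likelihood ratio of $(Y,D)$. That ratio is one in the control arm, and $1+\nu^{1-m}\mathbb E[\sin\nu\varepsilon_0\mid Y_0=y]$ in the treated arm. Given $Y_0$, the error $\varepsilon_0$ is normal with variance $\varsigma^2(1-\varsigma^2)$. The conditional expectation is therefore at most $e^{-3\nu^2\varsigma^2/8}\le1/n$ in absolute value. As the ratio has mean one, $a_0\le1+n^{-2}$.

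The Gaussian Poincaré inequality gives
$$\sum_{k\ge1}a_k\le\varsigma^2\max_d\iint\frac{f_d'(t)^2\phi(w)}{\phi(t+\varsigma w)}\,dt\,dw\le C\varsigma^2 .$$
Indeed $|f_d'(t)|\le C(1+|t|)f_0(t)$ because $m\ge2$, so the integrand is at most $C(1+t^2)e^{-t^2/4-w^2/8}$.

For $c_3$ small, the $\chi^2$-divergence between the mixture over $\theta$ and $P_0^{\otimes2n}$ now satisfies
$$1+\chi^2\le\mathbb E\exp\Big(\frac2n+\frac{2Cn\varsigma^2N}{s_0}\Big)\le e^{2/n}\,\mathbb E\,p^{N/6}\le\exp\Big(\frac2n+\frac{s_0^2\,p^{1/6}}{p-1}\Big)\to1 .$$
The last inequality bounds the hypergeometric moment generating function by the binomial one.

**Conclusion.** For large $n$ the total variation distance is at most $0.1$. Under $P_0$, with probability at least $0.7$, the interval therefore contains both zero and the HQTE of the alternatives. Its length is then at least $c\nu^{-m}$, which is the stated bound. ∎
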